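# Three Probing Tolls Suffice: Constant Regret for Optimal Tolling Under the Markovian Traffic Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tolling authority rarely knows how quickly its roads congest, or how sharply commuters react to costs. Chiu and Sastry showed that, for linear latencies under the logit Markovian traffic equilibrium, both can be learned online with regret $O(\sqrt T\ln T)$ over $T$ iterations. We show that in the same model the regret need not grow with $T$. On every acyclic single-origin single-destination network, the flows induced by three random tolls almost surely determine an exactly optimal toll. The resulting regret is at most $3g_o\ln|\mathbf R|/\beta^\star+\varepsilon$, where $g_o$ is the demand, $|\mathbf R|$ is the number of routes, $\beta^\star$ is the entropy parameter, and $\varepsilon>0$ is arbitrary. The number three cannot be lowered, and on every network suitable probing tolls attain the minimax regret within a factor arbitrarily close to three. We also obtain regret independent of $T$ for multiple origin-destination pairs with bi-directional arcs, and for Bureau of Public Roads (BPR) latencies.

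## I. Introduction

Commuters who choose their own routes ignore the delay they impose on others. Marginal-cost tolls correct this, but computing them requires a model of both the roads and the commuters. An authority without such a model must learn it from the tolls it implements, and society pays for every poor toll along the way.

Chiu and Sastry [1] formalized this problem for the logit Markovian traffic equilibrium [2], [3], building on work on arc-based tolling [4] and online routing [5]. The latency coefficients and the entropy parameter are unknown. After each toll, the authority observes the equilibrium flow and noisy travel times. On a network with nodes $I$ and arcs $A$, their optimistic algorithm has, with high probability, regret at most

$$K g_o^2\ln^2(g_o)\,|A|\sqrt T\,\ln(Tg_o)\,\max\{|I|\ln(|A|/|I|),B\}.\tag{1}$$

Here $K$ depends on the instance, and $B$ counts the arcs used to estimate the entropy parameter. We know of no better bound for this problem.

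This work presents an algorithm that implements three random tolls, solves a linear system, and is exactly optimal from the fourth iteration on. It uses the flows, which are observed exactly in [1], and discards the travel times. We prove matching lower bounds. We also address both questions left open in [1]: we need no lower bound on the entropy parameter, and we treat multiple origin-destination pairs with bi-directional arcs.

Our starting point is that an observed equilibrium imposes linear equations on the unknown parameters, an idea familiar from inverse optimization and route choice estimation [6]–[8]. By itself, this suggests a number of probing tolls that grows with the dimension of the flow polytope. Our main step is to show that three suffice on every network. This is a rigidity statement about circulations, in the spirit of the matroid rigidity of [9]. For planar networks it is closely related, by duality, to Gluck's theorem that generic planar frameworks in $\mathbb R^3$ have no self-stress [10]. Our proof adapts Whiteley's vertex splitting argument [11] to the circulations of an arbitrary graph.

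Related questions have been studied for Wardrop equilibria. Bhaskar et al. [6] enforce a given single-commodity flow with $\tilde O(|A|^2)$ toll queries for affine latencies, and prove that $\Omega(|A|)$ are needed. Barman et al. [12] show that flows alone do not in general determine optimal tolls. With cost feedback, approximately optimal tolls can be learned in polynomially many queries [12]–[14]. For general games with noisy observations and a given target, Vasileiou et al. [15] bound a squared-cost regret by $O(\sqrt T\log T)$. None of these results gives a number of queries independent of the network.

Section II states the model, Section III the algorithm, and Section IV the regret bounds. Section V contains the extensions, and Section VI concludes. Every proof sketch is completed in the Appendix.

*Notation:* We write $[n]=\{1,\dots,n\}$, $\circ$ for the entrywise product, and $\|\cdot\|$ for the Euclidean norm. "Almost every" (a.e.) refers to Lebesgue measure on the relevant affine space.

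## II. Preliminaries

### A. Setup

Let $G=(I,A)$ be a directed acyclic graph with origin $o$, destination $d$, and demand $g_o>0$. Arc $a$ runs from $i_a$ to $j_a$, and $A_i^+$ is the set of arcs leaving $i$. Let $\mathbf R$ be the set of routes from $o$ to $d$, and $m$ the largest number of arcs on a route. We assume that every arc lies on a route and that $|\mathbf R|\ge2$.

Let $\mathcal W$ be the polytope of nonnegative flows of value $g_o$ from $o$ to $d$. Its relative interior $\mathcal W^\circ$ consists of the strictly positive flows. Its direction space $\mathcal C$ is the space of circulations of $G$, and $P$ denotes the orthogonal projection onto $\mathcal C$. The throughput of node $i$ is $w_{(i)}=\sum_{a\in A_i^+}w_a$.

**Assumption 1 (Linear Latency Functions).** Arc $a$ has latency $s_a(w_a)=\theta_aw_a$, with $\theta_a>0$.

Let $\beta>0$ be the entropy parameter, and write $\tau=1/\beta$. Given a flow $w$ and tolls $p$, define the costs-to-go by $\mu_d=0$ and

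$$z_a=s_a(w_a)+p_a+\mu_{j_a},\qquad \mu_i=-\tau\ln\sum_{a\in A_i^+}e^{-\beta z_a}.$$

The *Markovian traffic equilibrium* (MTE) $\bar w(p)$ is the flow $w\in\mathcal W$ with $w_a=w_{(i_a)}e^{-\beta(z_a-\mu_{i_a})}$ for all $a$. Define

$$y_a(w)=\ln\frac{w_a}{w_{(i_a)}},\qquad \chi(w)=\sum_{a\in A}w_ay_a(w).$$

The function $\chi$ extends to a continuous convex function on $\mathcal W$, with gradient $y$ on $\mathcal W^\circ$. Part (a) of the next lemma is standard [2], [3].

**Lemma 1.** Let the latencies be any smooth, strictly increasing functions.

(a) For each $p\in\mathbb R^A$, the MTE is the unique minimizer on $\mathcal W$ of $\sum_a\int_0^{w_a}s_a+\langle p,w\rangle+\tau\chi(w)$. It is also the unique $w\in\mathcal W^\circ$ with

$$P\big(s(w)+p+\tau y(w)\big)=0.\tag{2}$$

(b) For each nonzero $u\in\mathcal C$, the function $\langle u,y(\cdot)\rangle$ is unbounded on $\mathcal W^\circ$.

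(c) If $p$ is random and has a density, then so does $\bar w(p)$.

*Proof:* See Appendix A. ∎

### B. Socially Optimal Tolls

As in [1], the social cost is the perturbed total latency

$$L(w,\theta,\beta)=\sum_{a\in A}w_as_a(w_a)+\tau\chi(w).$$

Let $w^\star$ be its minimizer on $\mathcal W$. A toll $p$ is *optimal* if $\bar w(p)=w^\star$. We use the following form of marginal-cost pricing [4].

**Proposition 1.** We have $w^\star\in\mathcal W^\circ$ and $P(2\theta\circ w^\star+\tau y(w^\star))=0$. A toll $p$ is optimal if and only if $Pp=Pp^\star$, where $p^\star=\theta\circ w^\star$.

*Proof:* The first claim is Lemma 1(a) with coefficients $2\theta$ and no tolls. The second follows by comparing it with (2). ∎

### C. Online Learning Problem

The authority knows $G$ and $g_o$, but not the true parameters $\theta^\star$ and $\beta^\star=1/\tau^\star$. At iteration $t$ it implements $p^t\ge0$ and observes $w^t=\bar w(p^t)$. On each arc it also receives $\lfloor w_a^t\rfloor$ samples of the latency, with independent 1-subGaussian noise. The regret is

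$$R=\sum_{t=1}^T\Delta(p^t),\qquad \Delta(p)=L(\bar w(p),\theta^\star,\beta^\star)-L(w^\star,\theta^\star,\beta^\star),$$

where $\bar w$ and $w^\star$ refer to the true parameters. Our bounds involve constants with $0<c_\theta\le\theta_a^\star\le C_\theta$. Algorithm 1 does not use them.

## III. Main Algorithm

By (2), each iteration supplies a relation that is linear in $(\theta^\star,\tau^\star)$:

$$P\big(\theta^\star\circ w^t+p^t+\tau^\star y(w^t)\big)=0.\tag{3}$$

Sections III-A and III-B show what three such relations determine. Section III-C assembles the algorithm.

### A. Latency Function Parameter Estimation

Flows cannot always determine $\theta^\star$. For two arcs in series, only the sum of the coefficients matters. By Proposition 1, however, it is enough to learn the map $w\mapsto P(\theta^\star\circ w)$ on $\mathcal W$. Our key lemma says that three values of this map determine it.

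**Lemma 2.** For a.e. $(w^1,w^2,w^3)\in\mathcal W^3$, the following holds. If $\delta\in\mathbb R^A$ satisfies $P(\delta\circ w^t)=0$ for each $t\in[3]$, then $P(\delta\circ w)=0$ for every $w\in\mathcal W$.

*Proof (Sketch):* Add an arc from $d$ to $o$, and merge arcs that always carry equal flow. The result is 3-edge-connected, so some arc lies in at most two cuts of size three. Delete that arc and apply induction. Restoring it creates at most three new unknowns, which a small $\mathbb R^3$-valued circulation through the arc separates. See Appendix B. ∎

### B. Entropy Parameter Estimation

With indices modulo 3, define

$$u^t=w^{t+1}-w^{t-1}\in\mathcal C,\qquad \Gamma=\sum_{t=1}^3\langle y(w^t),u^t\rangle.$$

**Lemma 3.** For a.e. $(w^1,w^2,w^3)\in(\mathcal W^\circ)^3$, we have $\Gamma\ne0$. If $\Gamma\neq0$ and (3) holds for $t\in[3]$, then

$$\tau^\star=-\frac1\Gamma\sum_{t=1}^3\langle p^t,u^t\rangle.\tag{4}$$

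*Proof:* Fix $w^2\ne w^3$ and vary $w^1$. The first term of $\Gamma$ is unbounded by Lemma 1(b), and the other two are bounded. Thus $\Gamma$ is a nonzero analytic function on a connected open set, and its zero set is null.

Next, pair (3) with $u^t$ and sum over $t$. The sum $\sum_t\langle\theta^\star\circ w^t,w^{t+1}-w^{t-1}\rangle$ vanishes, because $\langle\theta^\star\circ w,w'\rangle$ is symmetric in $w$ and $w'$. What remains is (4). ∎

### C. Algorithm Overview

**Algorithm 1: Tolling with Three Probes**

1. For $t=1,2,3$, implement independent random tolls $p^t\ge0$, each with a density, and observe $w^t$.
2. Let $\hat\tau$ be the right-hand side of (4).
3. Choose $\hat\theta\ge0$ minimizing $\sum_{t=1}^3\|P(\hat\theta\circ w^t+p^t+\hat\tau y(w^t))\|^2$.
4. Compute $\hat w=\arg\min_{w\in\mathcal W}L(w,\hat\theta,1/\hat\tau)$.
5. For all $t\ge4$, implement $\hat p=\hat\theta\circ\hat w$.

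Steps 3 and 4 are convex programs in $|A|$ variables, and each is solved once.

## IV. Regret Analysis

We first bound the cost of a single iteration. Set

$$\Delta_0=\min\left\{\frac{C_\theta g_o^2m}{4},\ \frac{g_o\ln|\mathbf R|}{\beta^\star}\right\}.$$

**Lemma 4.** (a) If $p\in[0,\kappa]^A$, then $\Delta(p)\le\Delta_0+2\kappa g_om$.

(b) For all $p,p'$, we have $\|\bar w(p)-\bar w(p')\|\le\|P(p-p')\|/c_\theta$ and $\Delta(p)\le\|P(p-p^\star)\|^2/c_\theta$.

*Proof:* See Appendix C. ∎

**Theorem 1.** For every network and all $\theta^\star>0$ and $\beta^\star>0$, the toll $\hat p$ of Algorithm 1 is almost surely optimal. If the probing tolls are uniform on $[0,\varepsilon/(6g_om)]^A$, then almost surely, for all $T$,

$$R\le3\min\left\{\frac{C_\theta g_o^2m}{4},\ \frac{g_o\ln|\mathbf R|}{\beta^\star}\right\}+\varepsilon.\tag{5}$$

*Proof:* By Lemma 1(c), the triple $(w^1,w^2,w^3)$ has a density. So the conclusions of Lemmas 2 and 3 hold almost surely, and in particular $\hat\tau=\tau^\star$.

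By (3), the minimum in Step 3 is zero. Hence $\delta=\hat\theta-\theta^\star$ satisfies $P(\delta\circ w^t)=0$ for $t\in[3]$, and Lemma 2 gives $P(\delta\circ w)=0$ on $\mathcal W$. The difference between the estimated and true social costs has gradient $2\delta\circ w$, so it is constant on $\mathcal W$. Therefore $\hat w=w^\star$, and

$$P\hat p=P(\hat\theta\circ w^\star)=P(\theta^\star\circ w^\star).$$

By Proposition 1, $\hat p$ is optimal. Lemma 4(a), applied to the three probing tolls, gives (5). ∎

**Remark 1.** Since $|\mathbf R|\le\prod_{i\ne d}|A_i^+|$, we have $\ln|\mathbf R|\le(|I|-1)\ln\frac{|A|}{|I|-1}$. Thus (5) removes from (1) both the term $B$ and the factor $g_o\ln^2(g_o)|A|\sqrt T\ln(Tg_o)$. It also drops three assumptions of [1]: a known lower bound on $\beta^\star$, a gap between costs-to-go, and at least one unit of flow on every arc.

Theorem 1 is optimal in three senses.

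**Theorem 2.** Consider arbitrary adaptive randomized algorithms, which may use the latency samples.

(a) Let $G$ consist of two parallel arcs, with standard Gaussian latency noise. For every algorithm and a.e. $(\theta^\star,\beta^\star)$, almost surely none of $p^1,p^2,p^3$ is optimal.

(b) For all $m\in\mathbb N$ and $g_o,C_\theta,c_\beta>0$, there is a network with route length $m$ and $|\mathbf R|=2^m$ on which every algorithm has

$$\mathbb E[R]\ge\frac1{2400}\min\left\{C_\theta g_o^2m,\ \frac{g_om}{c_\beta}\right\}$$

for some $\theta^\star\in(0,C_\theta]^A$ and $\beta^\star>c_\beta$.

(c) Fix any network and any nonempty parameter set $\Theta\subseteq[c_\theta,C_\theta]^A\times(0,\infty)$. Let $\mathfrak R_T$ be the minimax expected regret over $\Theta$ in $T$ iterations. Then $\mathfrak R_1\le\mathfrak R_T\le3\mathfrak R_1$ for all $T$. Algorithm 1, with suitable probing densities, comes arbitrarily close to the upper bound.

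*Proof (Sketch):* For (a), two observations leave a line of possible parameters, and a given toll is optimal at only countably many of its points. For (b), the first toll cannot suit two mirror-image instances. For (c), probe with a smoothed version of a nearly minimax first toll. See Appendix D. ∎

The algorithm is also stable under small errors in the flows.

**Proposition 2.** Almost surely there are $K,\zeta_0>0$, depending on the instance and the probing tolls, with the following property. If Steps 2 and 3 use flows $\tilde w^t\in\mathcal W$ with $\|\tilde w^t-w^t\|\le\zeta\le\zeta_0$, then $\Delta(\hat p)\le K\zeta^2$.

*Proof:* See Appendix E. ∎

Thus precision of order $T^{-1/2}$ in the three observed flows keeps the regret bounded. We do not claim a uniform bound on $K$.

## V. Extensions

### A. Multiple Origin-Destination Pairs and Bi-Directional Arcs

Let $G$ be any directed graph. Group $k$ has known demand $g_k>0$ and a known set $\mathbf R_k$ of simple routes, for instance all simple routes between its endpoints. Assume some group has at least two routes. At equilibrium, each group splits over its routes in proportion to $\exp(-\beta\sum_{a\in r}(\theta_aw_a+p_a))$, where $w$ is the total arc flow. Route flows $f$ have social cost

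$$\sum_a\theta_aw_a^2+\tau\sum_k\sum_{r\in\mathbf R_k}f_{k,r}\ln\frac{f_{k,r}}{g_k}.$$

For one group using all routes of an acyclic graph, this is the model of Section II [2]. The authority observes only $w$, and not the flows of individual groups. Put $g=\sum_kg_k$.

**Theorem 3.** Let $N=\max\{3,\lfloor\sqrt{2|A|+2}\rfloor\}$. The flows induced by $N$ independent tolls, uniform on $[0,\varepsilon/(2Ngm)]^A$, almost surely determine an optimal toll. Implementing it thereafter gives, for all $T$,

$$R\le N\min\Big\{\frac{C_\theta g^2m}{4},\ \frac1{\beta^\star}\sum_kg_k\ln|\mathbf R_k|\Big\}+\varepsilon.$$

*Proof (Sketch):* The total arc flow determines the route flows by entropy maximization, so (2) persists. A rank bound for semidefinite programs replaces Lemma 2. See Appendix F. ∎

### B. BPR Latency Functions

Return to the networks of Section II, and let $s_a(w_a)=\eta_a+\theta_aw_a^\nu$. The integer $\nu\ge2$ is known, and $\nu=4$ is the usual BPR choice. The free-flow times $\eta_a\ge0$, the coefficients $\theta_a\in(0,C_\theta]$, and $\beta$ are all unknown.

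**Theorem 4.** The flows induced by four independent tolls, uniform on $[0,\varepsilon/(6g_om)]^A$, almost surely determine an optimal toll. Implementing it thereafter gives $R\le4C_\theta g_o^{\nu+1}m+\varepsilon$ for all $T$.

*Proof (Sketch):* One extra observation eliminates the free-flow times, and the induction behind Lemma 2 then applies. See Appendix G. ∎

**Remark 2.** Theorem 4 fails for $\nu=1$ with unknown free-flow times, for the reason found in [12]. On two parallel arcs, add $\kappa w_1$ to $s_1$ and $\kappa(g_o-w_2)$ to $s_2$, with $\kappa>0$ small. No equilibrium changes. However, $L$ increases by $\kappa g_ow_1$, so its minimizer moves.

## VI. Conclusion and Future Work

In the online tolling problem of [1], three suboptimal iterations suffice on every network, and two do not in general. The minimax regret over any horizon is at most three times that of a single iteration. Regret independent of the horizon is also attainable with many origin-destination pairs and with BPR latencies.

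Like the model of [1], these results rely on accurate flow measurements. It remains to design probing tolls that minimize the constant in Proposition 2, and to find the best regret under persistent flow noise. We also leave open whether $\sqrt{|A|}$ is the right order in Theorem 3.

## Appendix

### A. Proof of Lemma 1

(a) Map $w\in\mathcal W$ to the flow generated by the splitting ratios $e^{-\beta(z_a-\mu_{i_a})}$ computed at $w$. This map is continuous, so an MTE exists by Brouwer's theorem. All ratios are positive, so every MTE lies in $\mathcal W^\circ$. Taking logarithms gives

$$s_a(w_a)+p_a+\tau y_a(w)=\mu_{i_a}-\mu_{j_a}.$$

Potential differences are orthogonal to circulations, which proves (2). Finally, (2) is the first-order condition for the strictly convex function in the statement. It therefore has at most one solution, which is the minimizer.

(b) Take $p=\kappa u$ and pair (2) with $u$. Since $s$ is bounded on $\mathcal W$, we get $\tau\langle u,y(\bar w(p))\rangle=-\kappa\|u\|^2+O(1)$ as $\kappa\to\infty$.

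(c) Let $\Psi(w)=-P(s(w)+\tau y(w))$. By (a), $\Psi$ is a smooth bijection from $\mathcal W^\circ$ to $\mathcal C$, and $\Psi(\bar w(p))=Pp$. These spaces have equal dimension, so $\Psi$ maps any null set $Z$ to a null set. Hence $\{p:\bar w(p)\in Z\}=P^{-1}(\Psi(Z))$ is null. ∎

### B. Proof of Lemma 2

A *marked graph* $H$ is a connected directed multigraph, possibly with loops, with a distinguished arc $0$. For a node set $X$, let $\partial X$ be the set of arcs with exactly one end in $X$. It is a *cut* if $X$ is nonempty and proper. We call $H$ *3-edge-connected* if every cut has at least three arcs. A one-node graph qualifies.

Let $V(H)$ be the space of real circulations, and put

$$\mathcal C(H)=\{u\in V(H):u_0=0\},\qquad \mathcal U(H)=\{u\in V(H):u_0=g_o\}.$$

For $x=(x^1,\dots,x^N)\in\mathcal U(H)^N$, write $x_a=(x_a^1,\dots,x_a^N)\in\mathbb R^N$. We use three elementary facts.

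- **(F1)** Contracting a non-loop arc identifies the old and new circulation spaces by restriction. The new cuts are the old cuts that avoid the arc.
- **(F2)** If $H$ is 3-edge-connected and $a\ne b$ are arcs, some circulation has $u_a=1$ and $u_b=0$. Indeed, deleting both arcs leaves a connected graph.
- **(F3)** Vectors that depend polynomially on a point are independent almost everywhere if they are independent somewhere. In particular, any family of at most $N$ independent polynomial functions has independent vectors of values at a.e. $N$-tuple of points.

The next lemma is a standard uncrossing argument.

**Lemma 5.** If a 3-edge-connected marked graph has an unmarked arc, then some unmarked arc lies in at most two cuts of size three.

*Proof:* A one-node graph has no cuts. Otherwise, choose an inclusion-minimal $X$ with $|X|\ge2$ and $|\partial X|\le3$. The set of all nodes is a candidate. Each node meets at least three non-loop arcs, so at least $(3|X|-3)/2>1$ non-loop arcs have both ends in $X$. Let $e$ be an unmarked one.

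Let $\partial Y$ be a cut of size three containing $e$. Then $X\cap Y$ and $X\setminus Y$ are nonempty. Suppose that neither $Y$ nor its complement is contained in $X$. Then $\partial X$, $\partial(X\cap Y)$ and $\partial(X\cup Y)$ are cuts. The inequality

$$|\partial(X\cap Y)|+|\partial(X\cup Y)|\le|\partial X|+|\partial Y|\le6$$

forces $|\partial X|=|\partial(X\cap Y)|=3$. Replacing $Y$ by its complement gives $|\partial(X\setminus Y)|=3$. This contradicts $|\partial X|\equiv|\partial(X\cap Y)|+|\partial(X\setminus Y)|\pmod 2$.

We may therefore assume $Y\subsetneq X$. By minimality, $Y$ is a single node, which must be an end of $e$. ∎

Fix such an arc $e$. Write its cuts of size three as $\{e,f_i,f_i'\}$ for $i\in[j]$, where $0\le j\le2$ and $f_i'\ne0$. The pairs $\{f_i,f_i'\}$ are disjoint, since otherwise the symmetric difference of the two cuts would be a cut of size two. Flow conservation across these cuts gives signs $\sigma_i,\sigma_i'\in\{\pm1\}$ with

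$$u_{f_i'}=\sigma_iu_{f_i}+\sigma_i'u_e\qquad\text{for all }u\in V(H).\tag{6}$$

Form $H'$ by deleting $e$ and contracting each $f_i'$. The only cuts of $H-e$ with fewer than three arcs are the pairs $\{f_i,f_i'\}$. The second pair remains a cut after the first contraction, so no loop is contracted. By (F1), $H'$ is a 3-edge-connected marked graph, and we may identify $V(H')$ with $\{u\in V(H):u_e=0\}$. By (F2), fix $c\in\mathcal C(H)$ with $c_e=1$.

**Lemma 6.** Assign to each unmarked arc $a$ of $H$ a vector $h_a$ in some vector space, and let $M_a$ be the linear map $u\mapsto u_ah_a$. Suppose that:

(i) the maps $M_a$, for unmarked arcs of $H'$, are independent on $\mathcal C(H')$;

(ii) $h_{f_i'}=\pm h_{f_i}$ whenever $f_i\ne0$;

(iii) $h_e,h_{f_1'},\dots,h_{f_j'}$ are independent.

Then the maps $M_a$, for unmarked arcs of $H$, are independent on $\mathcal C(H)$.

*Proof:* By (6) and (ii), $M_{f_i'}$ is the sum of $\pm M_{f_i}$ and $u\mapsto\sigma_i'u_eh_{f_i'}$. The first summand is absent if $f_i=0$, since $u_0=0$. So we may replace $M_{f_i'}$ by $u\mapsto u_eh_{f_i'}$ without affecting independence.

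Now take a vanishing linear combination. Restricting it to $u_e=0$ and using (i) shows that the coefficients of the arcs of $H'$ vanish. Evaluating the remainder at $c$ and using (iii) shows that the other coefficients vanish. ∎

**Lemma 7.** Let $H$ be a 3-edge-connected marked graph. For a.e. $x\in\mathcal U(H)^3$, the maps $u\mapsto u_ax_a$, $a\ne0$, are independent on $\mathcal C(H)$.

*Proof:* We induct on the number of arcs. With no unmarked arc, there is nothing to prove. Otherwise construct $e$, $H'$ and $c$ as above.

By (F2), the functions $u_{f_1},\dots,u_{f_j}$ are independent on $V(H')$, and hence on its spanning subset $\mathcal U(H')$. By induction and (F3), we can choose $x\in\mathcal U(H')^3$ that satisfies the lemma for $H'$ and has $x_{f_1},\dots,x_{f_j}$ independent. Since $j\le2$, some $v\in\mathbb R^3$ lies outside their span.

Put $h_e=v$, and $h_a=x_a$ for the other arcs. Since $x_e=0$, (6) gives $x_{f_i'}=\sigma_ix_{f_i}$. Thus the hypotheses of Lemma 6 hold.

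Define $x(\kappa)\in\mathcal U(H)^3$ by

$$x(\kappa)_a=x_a+\kappa c_av.\tag{7}$$

Then $x(\kappa)_e/\kappa=h_e$, and $x(\kappa)_a\to h_a$ for $a\ne e$ as $\kappa\to0$. Independence is an open condition and is unaffected by rescaling. So $x(\kappa)$ has the required property for small $\kappa\ne0$, and (F3) completes the induction. ∎

*Proof of Lemma 2:* Add to $G$ a marked arc $0$ from $d$ to $o$. The resulting graph is strongly connected, and remains so under contraction. Any cut with fewer than three arcs therefore consists of one arc in each direction. These two arcs have equal values in every circulation.

Contract an unmarked arc of such a cut, and repeat until the graph $H$ is 3-edge-connected. By (F1), this identifies $\mathcal C$ with $\mathcal C(H)$, and the affine hull of $\mathcal W$ with $\mathcal U(H)$. Each $a\in A$ has a *representative* in $H$, possibly $0$, with the same value as $a$ in every circulation.

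Let $\bar\delta_b$ be the sum of $\delta_a$ over the arcs represented by $b$. For $u\in\mathcal C$ and $w\in\mathcal W$,

$$\langle\delta\circ w,u\rangle=\sum_{b\ne0}\bar\delta_bu_bw_b.\tag{8}$$

With $x=(w^1,w^2,w^3)$, the hypothesis says that $\sum_{b\ne0}\bar\delta_bu_bx_b=0$ for all $u\in\mathcal C$. For a.e. $x$, Lemma 7 gives $\bar\delta_b=0$ for all $b\neq0$. Then (8) vanishes for every $w$. ∎

### C. Proof of Lemma 4

We omit the stars on $\theta$ and $\tau$. Every $w\in\mathcal W$ has $w_a\le g_o$ and $\sum_aw_a\le g_om$. For $w\in\mathcal W^\circ$, the quantity $-\chi(w)/g_o$ is the entropy of the random route generated by the ratios $w_a/w_{(i_a)}$. Hence $-g_o\ln|\mathbf R|\le\chi(w)\le0$.

(a) Let $w=\bar w(p)$ and $D=\tau(\chi(w)-\chi(w^\star))$. Convexity and (2) give

$$D\le\tau\langle y(w),w-w^\star\rangle=\langle s(w)+p,w^\star-w\rangle.\tag{9}$$

Since $\Delta(p)=\langle s(w),w\rangle-\langle s(w^\star),w^\star\rangle+D$, we obtain

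$$\Delta(p)\le\langle s(w)-s(w^\star),w^\star\rangle+\langle p,w^\star-w\rangle.\tag{10}$$

The first term is $\sum_a\theta_aw_a^\star(w_a-w_a^\star)\le\frac14\sum_a\theta_aw_a^2\le C_\theta g_o^2m/4$. The second is at most $\kappa g_om$.

Alternatively, write $D=2D-D$ and apply (9) to $2D$. This gives

$$\Delta(p)\le-\sum_a\theta_a(w_a-w_a^\star)^2+2\langle p,w^\star-w\rangle-D\le2\kappa g_om+\tau g_o\ln|\mathbf R|.$$

(b) Let $w'=\bar w(p')$. Subtract the two instances of (2) and pair with $w-w'$. Since $y$ is the gradient of a convex function,

$$c_\theta\|w-w'\|^2\le\langle P(p'-p),w-w'\rangle.$$

This proves the first bound. The right-hand side of (10) equals $\langle P(p^\star-p),w-w^\star\rangle$, so the second bound follows from the first. ∎

### D. Proof of Theorem 2

**Part (a).** We omit stars on the parameters. Put

$$x=w_1,\quad \gamma=p_1-p_2,\quad \alpha=\theta_1+\theta_2,\quad b=\theta_2g_o,\quad \lambda(x)=\ln\frac{x}{g_o-x}.$$

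Equation (2) reads

$$\alpha x-b+\gamma+\tau\lambda(x)=0,\tag{11}$$

while the social optimum solves $2(\alpha x-b)+\tau\lambda(x)=0$. If the toll is optimal, both equations hold. Then $\alpha x-b=\gamma$ and $\lambda(x)=-2\gamma/\tau$, so

$$\alpha g_o=(b+\gamma)(1+e^{2\gamma/\tau}).\tag{12}$$

Discard the null set $\theta_1=\theta_2$. Then (12) requires $\gamma\ne0$.

*Claim.* Fix $\gamma\ne0$, and let $\alpha$ and $b$ be affine functions of $\tau$. Then (12) has only countably many solutions $\tau>0$ with $\alpha(\tau)>0$.

Otherwise, by analyticity, (12) holds for all $\tau>0$. Since $e^{2\gamma/\tau}$ is not a rational function, $b+\gamma\equiv0$. Then $\alpha\equiv0$, a contradiction.

Consider first a deterministic algorithm that uses only flows. Its first toll difference $\gamma^1$ is fixed. By (11), $b=\alpha x^1+\gamma^1+\tau\lambda(x^1)$ is a smooth function of $(\alpha,x^1,\tau)$, and is affine in $\tau$. Smooth maps between spaces of equal dimension preserve null sets. So it suffices to show that the set on which some $p^t$, $t\in[3]$, is optimal is null in the coordinates $(\alpha,x^1,\tau)$.

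Fix $x^1$, which fixes $\gamma^2$. For each fixed $\alpha$, the Claim applies to iterations 1 and 2. If $\gamma^2=\gamma^1$, then $x^2=x^1$, so $\gamma^3$ is also fixed and the Claim applies to iteration 3.

If $\gamma^2\ne\gamma^1$, then $x^2\ne x^1$ and

$$\alpha=-\frac{\gamma^2-\gamma^1+\tau(\lambda(x^2)-\lambda(x^1))}{x^2-x^1}.$$

This is smooth in $(x^2,\tau)$, so we may use these coordinates in place of $(\alpha,\tau)$. Fixing $x^2$ fixes $\gamma^3$ and makes $\alpha$ and $b$ affine in $\tau$. The Claim applies again. In all cases, Fubini's theorem shows that the set is null.

Now consider a general algorithm. Run it in a modified experiment where every latency sample is an independent $\mathcal N(0,1)$ variable. Conditional on these variables and on its random seed, it is a deterministic algorithm that uses only flows. By Fubini's theorem, for a.e. parameter, it has probability zero of being optimal in one of the first three iterations. For each parameter, the law of the true history is absolutely continuous with respect to that of the modified history, since Gaussian densities are positive. So the probability is also zero in the true experiment.

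**Part (b).** Take $m$ stages in series, each with two parallel arcs. Let $\tau=\frac12\min\{C_\theta g_o,1/c_\beta\}$. In one instance, every stage has coefficients $(\tau/g_o,2\tau/g_o)$. In the other, they are swapped. Both $L$ and (2) separate over stages.

Let $x$ be the share of flow on the arc with the smaller coefficient. The stage cost is $\tau g_o\phi(x)$, where

$$\phi(x)=x^2+2(1-x)^2+x\ln x+(1-x)\ln(1-x).$$

We have $\phi''\ge10$ and $\phi'(0.59)=-0.46+\ln(59/41)<0$. So the optimal share exceeds $0.59$.

Suppose this arc is tolled at least as much as its partner. Then (2) gives $3x-2+\ln\frac{x}{1-x}\le0$. Since $\ln(4/3)>2/7$, this forces $x<4/7$. The stage then contributes regret at least $5(0.59-4/7)^2\tau g_o>\tau g_o/600$.

For any toll, each stage is in this situation in at least one of the two instances. The law of $p^1$ is the same in both. So one of them has $\mathbb E[\Delta(p^1)]\ge m\tau g_o/1200$.

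**Part (c).** The lower bound holds because $\Delta\ge0$. For the upper bound, fix $\varepsilon>0$ and a random toll $p$ with $\sup_\Theta\mathbb E[\Delta(p)]\le\mathfrak R_1+\varepsilon$. Given $p$, draw $p'$ uniformly from $p+[0,\kappa]^A$, where

$$\kappa=\min\left\{1,\ \frac{\varepsilon c_\theta}{|A|(C_\theta g_o+\|p\|_\infty+1)}\right\}.$$

Then $p'$ has a density. Write $w=\bar w(p)$ and $w'=\bar w(p')$. By convexity of $L$, (2), and Lemma 4(b),

$$\Delta(p')-\Delta(p)\le\langle\theta^\star\circ w'-p',w'-w\rangle\le\frac{|A|(C_\theta g_o+\|p\|_\infty+1)\kappa}{c_\theta}\le\varepsilon.$$

Run Algorithm 1 with three independent copies of $p'$. By Theorem 1, its expected regret on $\Theta$ is at most $3\mathfrak R_1+6\varepsilon$. ∎

### E. Proof of Proposition 2

Fix probing tolls for which $\Gamma\ne0$ and the independence in Lemma 7 holds. The implied constants below may depend on these tolls and on the instance.

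Formula (4) is smooth near the true flows, so $\hat\tau-\tau^\star=O(\zeta)$. The residuals of $\theta^\star$ in Step 3 are thus $O(\zeta)$, and so are those of the minimizer $\hat\theta$. Hence $\delta=\hat\theta-\theta^\star$ satisfies $P(\delta\circ\tilde w^t)=O(\zeta)$.

The maps of Lemma 7 are uniformly independent near the true flows. So (8) gives $\bar\delta_b=O(\zeta)$ for all $b\ne0$. Consequently $P(\delta\circ w)=O(\zeta)$ uniformly on $\mathcal W$, and $\sum_a\hat\theta_au_a^2\ge(c_\theta-O(\zeta))\|u\|^2$ on $\mathcal C$.

For small $\zeta$, the objective in Step 4 is therefore uniformly strongly convex, and its projected gradient at $w^\star$ is $O(\zeta)$. It follows that $\hat w-w^\star=O(\zeta)$, and

$$P(\hat p-p^\star)=P(\delta\circ\hat w)+P(\theta^\star\circ(\hat w-w^\star))=O(\zeta).$$

Lemma 4(b) completes the proof. ∎

### F. Proof of Theorem 3

Let $\mathcal W$ be the polytope of total arc flows, $\mathcal W^\circ$ its relative interior, $\mathcal C$ its direction space, and $P$ the projection onto $\mathcal C$.

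**Step 1: The equilibrium equation.** Define

$$\psi(\xi)=\sum_kg_k\ln\sum_{r\in\mathbf R_k}\exp\Big(\sum_{a\in r}\xi_a\Big).$$

Let $f^\xi$ be the route flow in which each group splits in proportion to these exponentials. It depends only on $P\xi$, and its arc flow is $\nabla\psi(\xi)\in\mathcal W^\circ$.

The Hessian of $\psi$ is a weighted sum of covariance matrices of route incidence vectors, so it is positive definite on $\mathcal C$. For $w\in\mathcal W^\circ$, the function $\psi(\xi)-\langle\xi,w\rangle$ is at least $\max_{w'\in\mathcal W}\langle\xi,w'-w\rangle$, so it is coercive on $\mathcal C$. Hence $\nabla\psi:\mathcal C\to\mathcal W^\circ$ is an analytic diffeomorphism. Let $y$ be its inverse, which the authority knows.

Let $\chi(w)$ be the minimum of $\sum_{k,r}f_{k,r}\ln(f_{k,r}/g_k)$ over route flows with arc flow $w$. This function is convex, with values in $[-\sum_kg_k\ln|\mathbf R_k|,0]$. For any such $f$ and any $\xi$,

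$$\sum_{k,r}f_{k,r}\ln\frac{f_{k,r}}{g_k}=\langle\xi,w\rangle-\psi(\xi)+\sum_{k,r}f_{k,r}\ln\frac{f_{k,r}}{f^\xi_{k,r}}.$$

The last sum is nonnegative, and vanishes at $f=f^\xi$. So for $w\in\mathcal W^\circ$, the minimum is attained at $f^{y(w)}$ and equals $\langle y(w),w\rangle-\psi(y(w))$. Its gradient along $\mathcal C$ is $y(w)$.

The equilibrium condition is $w=\nabla\psi(-\beta(\theta\circ w+p))$. It has a solution by Brouwer's theorem, and it is equivalent to (2). The equilibrium route flow is $f^{y(w)}$, so its social cost is $L(w,\theta,\beta)$ with the present $\chi$. The least social cost is $\min_{\mathcal W}L$.

The remaining arguments for Lemmas 1, 3 and 4 and Proposition 1 now apply unchanged, with $g$ in place of $g_o$ and the new range of $\chi$.

**Step 2: A replacement for Lemma 2.** We use the following theorem of Barvinok [16] and Pataki [17]. If $n$ affine equations on real symmetric matrices have a positive semidefinite solution, they have one whose rank $\rho$ satisfies $\rho(\rho+1)/2\le n$.

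Append a coordinate $w_0=g$ to each $w\in\mathcal W$, and let $V$ be the span of these vectors. Let $\mathcal Q$ be the space of symmetric bilinear forms on $V$ spanned by $u_au_a'$, for $a\in A\cup\{0\}$. Define

$$\Phi:V^N\to\mathcal Q^*,\qquad \Phi(x)(q)=\sum_{t=1}^Nq(x^t,x^t).$$

Since $\dim\mathcal Q\le|A|+1$, the quoted theorem shows that the image of $\Phi$ is the whole convex cone generated by the functionals $q\mapsto q(u,u)$. These functionals span $\mathcal Q^*$, so the image has nonempty interior. By Sard's theorem, the derivative of $\Phi$ is surjective somewhere. By (F3), it is surjective almost everywhere.

Surjectivity at $x$ means that no nonzero $q\in\mathcal Q$ has $q(x^t,\cdot)=0$ for all $t$. This property is invariant under rescaling each $x^t$. By Fubini's theorem, it holds for a.e. $(w^1,\dots,w^N)\in\mathcal W^N$.

For such flows, suppose that $P(\delta\circ w^t)=0$ for all $t\in[N]$. Put $q(u,u')=\sum_{a\in A}\delta_au_au_a'$. Each $q(w^t,\cdot)$ is constant on $\mathcal W$. Since $q(w^t,w^{t'})=q(w^{t'},w^t)$, these constants have a common value $\omega$. The form $q-\omega u_0u_0'/g^2$ then annihilates every $w^t$, so it vanishes on $V$. Thus $q\equiv\omega$ on $\mathcal W\times\mathcal W$, and $P(\delta\circ w)=0$ for all $w\in\mathcal W$.

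Run Algorithm 1 with $N$ probing tolls, using the first three in Step 2 and all of them in Step 3. The proof of Theorem 1 now gives the result. ∎

### G. Proof of Theorem 4

Powers of vectors are entrywise. The algorithm finds any nonnegative $(\hat\eta,\hat\theta,\hat\tau)$ with

$$P\big(\hat\eta+\hat\theta\circ(w^t)^\nu+p^t+\hat\tau y(w^t)\big)=0,\qquad t\in[4].$$

The true parameters are one solution. It then computes the minimizer $\hat w$ of the estimated social cost, and implements $\nu\hat\theta\circ\hat w^\nu$.

The difference $(\eta',\delta,\tau')$ between the estimated and true parameters satisfies

$$P\big(\eta'+\delta\circ(w^t)^\nu+\tau'y(w^t)\big)=0,\qquad t\in[4].\tag{13}$$

By Lemma 1(c), it suffices to treat a.e. quadruple of flows. Let $H$ be the reduced graph from the proof of Lemma 2, and let $k=\dim\mathcal C\ge1$.

**Step 1: $\tau'=0$.** If $H$ has $n$ nodes, it has $k+n$ arcs. If $n\ge2$, counting degrees gives $3n\le2(k+n)$, so $n\le2k$. The latter bound also holds if $n=1$. Thus $H$ has at most $3k-1$ unmarked arcs.

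Consider the following equations in $(u^1,\dots,u^4)\in\mathcal C^4$:

$$\sum_tu^t=0,\qquad \sum_tu_b^t(w_b^t)^\nu=0\quad\text{for each unmarked arc }b\text{ of }H.$$

These are at most $4k-1$ homogeneous equations in $4k$ unknowns. Solve them over the field of rational functions and clear denominators. This gives a solution that is polynomial in $(w^1,\dots,w^4)$ and not identically zero.

Pairing (13) with $u^t$ and summing gives $\tau'\Gamma=0$, where $\Gamma=\sum_t\langle u^t,y(w^t)\rangle$. Since $\Gamma$ is analytic, it suffices to show that $\Gamma\not\equiv0$.

Suppose $\Gamma\equiv0$, and assume without loss of generality that $u^1\not\equiv0$. Fix $w^2,w^3,w^4\in\mathcal W^\circ$ so that $u(w)=u^1(w,w^2,w^3,w^4)$ is not identically zero. Then $\langle u(w),y(w)\rangle$ is a polynomial in $w$.

For any $v\in\mathcal C$,

$$\langle v,y(w)\rangle=\sum_av_a\ln w_a-\sum_{i\ne d}v_{(i)}\ln w_{(i)}=\sum_\ell n_\ell\,\ell(v)\ln\ell(w).$$

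The last sum groups those linear forms $w_a$ and $w_{(i)}$ that coincide on $\mathcal W$, with integer multiplicities $n_\ell$. It omits forms that are constant on $\mathcal W$, since they vanish on $\mathcal C$. Every form has maximum $g_o$ on $\mathcal W$, so the remaining forms are pairwise non-proportional there.

On a generic line through $\mathcal W^\circ$, these forms have distinct roots. Analytic continuation around the root of $\ell$ changes $\ln\ell$ by a nonzero constant. It leaves polynomials and the other logarithms unchanged. Therefore $n_\ell\,\ell(u(w))\equiv0$ for every $\ell$. Any nonzero value $v$ of $u(\cdot)$ then has $\langle v,y(\cdot)\rangle\equiv0$, contradicting Lemma 1(b).

**Step 2: An analogue of Lemma 7.** Let $\pi$ be the quotient map from $\mathbb R^4$ to $\mathbb R^4/\mathbb R\mathbf 1$, where $\mathbf 1=(1,1,1,1)$. We claim that for every 3-edge-connected marked graph $H$ and a.e. $x\in\mathcal U(H)^4$, the maps $u\mapsto u_a\pi(x_a^\nu)$, $a\ne0$, are independent on $\mathcal C(H)$.

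Use the induction of Lemma 7, with the same $e$, $f_i$, $f_i'$, $H'$ and $c$. For $x\in\mathcal U(H')^4$ and $v\in\mathbb R^4$, put

$$h_e=\pi(v^\nu),\qquad h_{f_i'}=\pi(v)\ \text{ if }f_i=0,\qquad h_a=\pi(x_a^\nu)\ \text{ otherwise}.$$

Condition (i) of Lemma 6 holds for a.e. $x$ by induction, and (ii) follows from (6).

For (iii), consider the following functions of $(u,\xi)\in\mathcal U(H')\times\mathbb R$: the constant $1$, the function $\xi^\nu$, and, for each $i\in[j]$, either $u_{f_i}^\nu$ if $f_i\ne0$, or $\xi$ if $f_i=0$. At most one $i$ has $f_i=0$.

By (F2), $u_0$ and the $u_{f_i}$ with $f_i\neq0$ are at most three pairwise non-proportional linear forms on $V(H')$. Since $\nu\ge2$, their $\nu$-th powers are independent. By homogeneity they remain independent on $\mathcal U(H')$, where $u_0^\nu$ is constant. The functions $1,\xi,\xi^\nu$ are also independent. So the listed functions, of which there are at most four, are independent. By (F3), condition (iii) holds for a.e. $(x,v)$.

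Define $x(\kappa)$ by (7). Then $\pi(x(\kappa)_e^\nu)=\kappa^\nu h_e$. If $f_i=0$, then (6) gives $x(\kappa)_{f_i'}=\sigma_ig_o\mathbf 1+\sigma_i'\kappa v$, so

$$\kappa^{-1}\pi\big(x(\kappa)_{f_i'}^\nu\big)\to\nu(\sigma_ig_o)^{\nu-1}\sigma_i'\,h_{f_i'}\qquad\text{as }\kappa\to0.$$

For every other arc, $\pi(x(\kappa)_a^\nu)\to h_a$. By Lemma 6 and openness, $x(\kappa)$ has the claimed property for small $\kappa\neq0$. Then (F3) completes the induction.

**Step 3: Conclusion.** Put $x=(w^1,\dots,w^4)$, and define $\bar\delta$ as in (8). Since $\tau'=0$, (13) gives

$$\sum_{b\ne0}\bar\delta_bu_bx_b^\nu=-\langle\eta',u\rangle\mathbf 1\qquad\text{for all }u\in\mathcal C.$$

Applying $\pi$ and Step 2 yields $\bar\delta_b=0$ for all $b\ne0$. Thus $P(\delta\circ w^\nu)=0$ on $\mathcal W$, and then $P\eta'=0$.

The difference between the estimated and true social costs has gradient $\eta'+(\nu+1)\delta\circ w^\nu$. It is therefore constant on $\mathcal W$, and $\hat w=w^\star$. Lemma 1(a), applied to the latencies $\eta_a^\star+(\nu+1)\theta_a^\star w_a^\nu$, gives

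$$P\big(\eta^\star+(\nu+1)\theta^\star\circ(w^\star)^\nu+\tau^\star y(w^\star)\big)=0.$$

The implemented toll has the same projection as $\nu\theta^\star\circ(w^\star)^\nu$, so by (2) it induces $w^\star$.

Finally, (10) holds for these latencies as well. It bounds the regret of each of the four probing tolls by $C_\theta g_o^{\nu+1}m+\varepsilon/6$. ∎
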